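# ON THE NUMBER OF CHANGES OF STRATEGY IN FICTITIOUS PLAY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** When the scheme of Brown [4] and Robinson [8] is applied to a game with an $r\times s$ matrix, the same row and column are usually chosen many times in succession. Such a *run* can be carried out at one stroke, its length being found by at most $r+s$ divisions. The labor of $n$ steps is therefore measured by the number $N(n)$ of runs they contain. Shapiro [9] gave an a priori estimate, of order $n^{-1/(r+s-2)}$, for the error after $n$ steps. Here we ask what can be said about $N(n)$ when only the size of the matrix is known.

Later work on rates has mostly concerned the error. Daskalakis and Pan [5] showed that it can be of order $n^{-1/m}$ in an $m\times m$ game if ties are broken adversarially. With no ties after the first step, Wang [10] obtained the order $n^{-1/3}$, and Abernethy, Lazarsfeld and Wibisono [2] obtained $n^{-1/k}$ using about $k^2$ strategies. For ties broken in a fixed order, Abernethy, Lai and Wibisono [1] analyzed the runs of positive diagonal games. They proved that the error is $O(n^{-1/2})$, and exactly of this order for identity matrices. Infrequency of changes appears as a hypothesis in the learning theorems of [6] and [7]. Estimates of the error give no a priori bound for $N(n)$, since a change of strategy may contribute arbitrarily little to the error.

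We assume throughout that ties are broken in a fixed order. Some such rule is needed, as the zero matrix shows. In Section 3 we prove that, for all real matrices and all initial vectors,

$$N(n)\le 2\,n^{1-1/((r+s)!)^3}.$$

The factorial cannot be avoided. Let $\delta(m)$ be the supremum of the $\delta$ for which $N(n)=O(n^{1-\delta})$ holds uniformly over all $m\times m$ matrices and initial vectors. The examples of [2] give $\delta(m)=O(m^{-1/2})$, and Shapiro's estimate might suggest that $\delta(m)$ is of order $1/m$. In Section 4 we construct symmetric games, depending on $n$, which show that for all large $m$

$$m^{-6m}\le\delta(m)\le m^{-m/40}.\tag{1.1}$$

Thus $\log(1/\delta(m))$ has exact order $m\log m$.

The upper estimate for $N(n)$ rests on the fact that the scheme cannot repeat itself. In Section 5 the same fact yields a lower estimate for the error in every game that has no saddle point and no two equal entries in a row or column.

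**2. The scheme, and two preliminary lemmas.** Let $A=(a_{ij})$ be a real $r\times s$ matrix, let $a=\max|a_{ij}|$, and let $U(0)\in\mathbb R^r$ and $V(0)\in\mathbb R^s$ be arbitrary. At step $t=0,1,\dots$ let $i(t)$ be the least index at which $U(t)$ is largest, and $j(t)$ the least index at which $V(t)$ is smallest. Put

$$U_i(t+1)=U_i(t)+a_{i\,j(t)},\qquad V_j(t+1)=V_j(t)+a_{i(t)\,j}.\tag{2.1}$$

A run is a maximal set of consecutive steps with the same pair $(i(t),j(t))$, and $N(n)$ is the number of runs among the steps $0,\dots,n-1$. We write

$$\Delta(t)=\max U(t)-\min V(t),$$

so that $\Delta(n)/n$ is the error referred to above. We also put

$$S(t)=\sum_{u<t}a_{i(u)j(u)},\qquad \rho(t)=\max U(t)-S(t),\qquad \rho'(t)=S(t)-\min V(t).$$

Then $\Delta=\rho+\rho'$. The first lemma is standard; compare [1], [6], [7].

**Lemma 2.1.** *We have $0\le\rho(t+1)-\rho(t)\le 2a$. This increment vanishes if $i(t+1)=i(t)$. It is positive if $i(t+1)\ne i(t)$ and these two rows are not tied at step $t+1$. The same holds for $\rho'$ and the columns.*

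Proof: By (2.1), the increment equals $U_{i(t+1)}(t+1)-U_{i(t)}(t+1)$. This difference is nonnegative, and one step earlier it was nonpositive. All the assertions about $\rho$ follow, and the columns are treated alike. ∎

In particular $\Delta$ is nondecreasing, and

$$\Delta(n)\le\Delta(0)+4aN(n).\tag{2.2}$$

Let $M(t,w)$ be the $r\times s$ matrix that counts how often each pair is chosen in the steps $t,\dots,t+w-1$.

**Lemma 2.2.** *Let $t<t'$. Suppose that every row and every column chosen in the steps $t,\dots,t'-1$ has the following property: if its first use from step $t$ on is at step $t+w$, then it is also used at step $t'+w$, and $M(t,w)=M(t',w)$. Then the steps $t,\dots,t'$ lie in a single run.*

Proof: Only finitely many steps are involved. Replacing $U_i(0)$ by $U_i(0)-i\varepsilon$ and $V_j(0)$ by $V_j(0)+j\varepsilon$, with $\varepsilon>0$ small, preserves the choices at these steps and removes their ties. We may therefore assume there are no ties.

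Let $\tau_i$ and $\sigma_j$ count the uses of row $i$ and column $j$ in the steps $t,\dots,t'-1$, and put $p=S(t')-S(t)$. Take a row with $\tau_i>0$, and let $w$ be as in the statement. Since $M(t,w)=M(t',w)$, the quantity $U_i-S$ changes by the same amount from $t$ to $t+w$ as from $t'$ to $t'+w$. At the steps $t+w$ and $t'+w$ it equals $\rho$. Hence

$$(A\sigma)_i-p=\rho(t'+w)-\rho(t+w)\ge0.\tag{2.3}$$

Likewise, for a column with $\sigma_j>0$ and its own $w$,

$$p-(\tau A)_j=\rho'(t'+w)-\rho'(t+w)\ge0.\tag{2.4}$$

Multiply these by $\tau_i$ and $\sigma_j$ respectively, and add. Since $\sum\tau_i=\sum\sigma_j$, the left sides sum to zero. Thus equality holds in every case.

For the row $i(t)$ and the column $j(t)$ we have $w=0$, so $\rho(t')=\rho(t)$ and $\rho'(t')=\rho'(t)$. By Lemma 2.1, neither player changes strategy between $t$ and $t'$. ∎

**3. Estimation of the number of runs.** As in [8] and [9], we use induction on $r+s$, deleting a row or column during a period in which it is not chosen. Lemma 2.2 supplies such periods without reference to the sizes of the entries.

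**Theorem 3.1.** *For every real $r\times s$ matrix, all initial vectors and all $n\ge1$, the scheme (2.1), with its fixed order for ties, satisfies*

$$N(n)\le 2\,n^{1-\delta},\qquad \delta=\frac1{((r+s)!)^3}.\tag{3.1}$$

Proof: Put $k=r+s$ and $\delta_k=(k!)^{-3}$. Define $C_2=1$ and $C_k=4^{\delta_{k-1}}C_{k-1}$. Since $\sum_{k\ge2}\delta_k<\frac12$, we have $C_k<2$. We prove that $N(n)\le C_kn^{1-\delta_k}$. For $k=2$ this holds because $N(n)=1$.

Let $k\ge3$. Call an interval of steps *complete* if every row and every column is chosen in it. A single step is not complete. Starting from the left, cut $\{0,\dots,n-1\}$ into incomplete intervals $I_1,\dots,I_\nu$, each as long as possible. For $\mu<\nu$, the interval $I_\mu$ becomes complete when the next step is added.

For $\mu<\nu$, let $t$ be the first step of $I_\mu$. Attach to $I_\mu$ a list of $k$ matrices, one for each row and column, namely $M(t,w)$ where $t+w$ is the first use of that row or column from $t$ on. These lists are all different. Otherwise Lemma 2.2 would place a complete interval inside one run.

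Each list has $rsk\le k^3-1$ entries, all of them integers between $0$ and $|I_\mu|$. Put $T=n^{1/k^3}$. At most $T^{k^3-1}=n/T$ of the indices $\mu<\nu$ satisfy $|I_\mu|+1\le T$. The others have $|I_\mu|>T/2$, so they number at most $2n/T$. Therefore

$$\nu\le 1+3n/T\le 4n/T.\tag{3.2}$$

On each $I_\mu$ the choices are those of the scheme for a matrix with one row or column deleted, started from suitable initial vectors. The inductive hypothesis, concavity and (3.2) give

$$N(n)\le C_{k-1}\sum_\mu|I_\mu|^{1-\delta_{k-1}}\le C_{k-1}\,\nu^{\delta_{k-1}}n^{1-\delta_{k-1}}\le C_k\,n\,T^{-\delta_{k-1}}=C_k\,n^{1-\delta_k}.\qquad∎$$

Together with (2.2), this also gives a proof by counting that the error tends to zero when ties are broken in a fixed order.

**4. Symmetric games with many runs.** If $A$ is skew-symmetric and $V(0)=-U(0)$, then $V(t)=-U(t)$ and $i(t)=j(t)$ for all $t$. The play is then a single word whose letters are the strategies. We shall write down a word with many runs and then find a game that produces it.

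The idea of repeating a smaller play and restoring its scores occurs in [5], [10] and [2]. Lemma 2.2 forces each repetition to leave a distinguishing record in the word. We keep this record short by writing the number of the repetition in digits. We also use the same letters for the digits at every level of a nested repetition.

For a finite word, let $\#x$ denote the number of occurrences of the letter $x$ before position $t$. An *affine function* is an expression $f=f^0+\sum_x f[x]\,\#x$. A *score system* assigns to each letter $x$ an affine function $z_x$, in such a way that the matrix $(z_x[y])$ is skew-symmetric. In particular, an occurrence of a letter does not alter that letter's score.

Score systems may be combined linearly, and a constant may be added to the score of any letter. Any two affine functions give a score system $f\wedge g$, defined by

$$(f\wedge g)_x=f[x]\,g-g[x]\,f.$$

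**Lemma 4.1.** *Let $z^1,\dots,z^p$ be score systems for a finite word. At each position retain the letters with the largest $z^1$, then those among them with the largest $z^2$, and so on. Suppose that this always leaves exactly the letter standing at that position. Then the word is produced, without ties, by the scheme for some skew-symmetric matrix and some initial vectors with $V(0)=-U(0)$.*

Proof: Take $U(t)=\sum_l\varepsilon^lz^l(t)$ with $\varepsilon>0$ small. Only finitely many comparisons are involved. ∎

Fix integers $h\ge2$ and $L\ge2$, and put

$$c=2h,\qquad L_k=L^{h^{k-1}},\qquad K_k=L_k^{\,c}\qquad(1\le k\le c).$$

We use the $13c-2$ letters

$$\mathsf F_k,\mathsf G_k,\mathsf H_k,\mathsf X_k,\mathsf Y_k\ \ (1\le k\le c),\qquad \mathsf P_i,\mathsf Q_i,\mathsf u_i,\bar{\mathsf u}_i\ \ (0\le i<c),\qquad \mathsf v_j,\bar{\mathsf v}_j\ \ (1\le j<2c).$$

For $0\le q<K_k$ write $q=\sum_i d_iL_k^{\,i}$ with $0\le d_i<L_k$. Define the *block of level $k$ and index $q$* by

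$$\begin{aligned}B(k,q)={}&\mathsf F_k\prod_{i=c-1}^{0}\Big[\mathsf P_i\,(\mathsf u_i\mathsf v_{i+k}\bar{\mathsf u}_i\bar{\mathsf v}_{i+k})^{d_i}\,\mathsf X_k\Big]\\ &\mathsf G_k\prod_{i=0}^{c-1}\Big[\mathsf Y_k\,(\mathsf u_i\bar{\mathsf u}_i\mathsf v_{i+k}\bar{\mathsf v}_{i+k})^{L_k-1-d_i}\,\mathsf Q_i\Big]\,\mathsf H_k.\end{aligned}\tag{4.1}$$

Products denote concatenation, the first in decreasing order of $i$. The four-letter words in parentheses are called *turns*. Those in the first half of a block are called *crossed*. The number of times each letter occurs in $B(k,q)$ is independent of $q$, and the length of the block is $\ell_k=4cL_k+3$.

Let $W_0$ be the empty word, and put

$$W_k=\prod_{q=0}^{K_k-1}\big[W_{k-1}\,B(k,q)\big],\qquad W=W_c.$$

Write $H_k=\#\mathsf H_k$, $H_{c+1}=0$, and $q_k=H_k-K_kH_{k+1}$. At every position of a block $B(k,q)$ in $W$ we have

$$q_k=q,\qquad H_j=K_jK_{j+1}\cdots K_{k-1}(H_k+1)\quad(j<k).\tag{4.2}$$

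Immediately after this block we have

$$q_j=0\ \ (j<k),\qquad q_k=q+1,\qquad q_j<K_j\ \ (j>k).\tag{4.3}$$

We first show that linear comparisons determine both the next letter of $W$ and the preceding one. No skew-symmetry is required at this point.

**Lemma 4.2.** *There are affine functions $\varphi_x,\psi_x$ such that the letter at position $t$ of $W$ is the unique maximizer over $x$ of $\varphi_x(t)$, and also of $\psi_x(t+1)$.*

Proof: We identify the letter by a tree of questions, each dividing the remaining letters into disjoint parts. Two kinds of question are allowed.

- There are two parts, distinguished by the sign of an affine function $f$. We give them the scores $f$ and $-f$.
- The parts are numbered by integers $e$, and the number of the correct part is an affine function $f$. We give part $e$ the score $2ef-e^2$.

Adding these scores, with weight $\varepsilon^l$ at depth $l$ and $\varepsilon$ small, gives the $\varphi_x$. If $\chi_1,\chi_2,\dots$ are affine with values $0$ and $1$, and $f$ is affine with integer values, then "all $\chi_l=1$ and $f\ge0$" is an allowed question. Indeed it is decided by the sign of $f+\frac12-C\sum(1-\chi_l)$ for large $C$.

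In a count, an omitted subscript will mean summation over that subscript. Call

$$\mathsf F,\ \mathsf P_{c-1},\dots,\mathsf P_0,\ \mathsf G,\ \mathsf Q_0,\dots,\mathsf Q_{c-1},\ \mathsf H$$

the *marks*, levels being ignored. They occur in this cyclic order. The indicator that a given mark is the first one at or after position $t$ is the count of the preceding mark minus its own count, plus $1$ in the case of $\mathsf F$. Hence every function of this next mark is affine. At the letters of a turn and at $\mathsf X$, this includes every function of the current index $i$ in (4.1) and of the current half of the block.

Similarly, $\#\mathsf F_k-\#\mathsf H_k$ indicates that a block of level $k$ has been begun and not finished. So, after the first letter of a block, every function of the current level is affine.

Two more functions are needed:

$$\iota=\#\mathsf u+\#\bar{\mathsf u}+\#\mathsf v-3\#\bar{\mathsf v},\qquad y_i=\#\bar{\mathsf u}_i-\sum_k(L_k-1)H_k.$$

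Here $\iota$ counts the letters already written in an unfinished turn. When $\iota=0$, the function $y_i$ counts the completed turns of index $i$ in the current block.

Now ask the following questions in order.

1. Is $\iota>0$? If so, the letter is a $\bar{\mathsf v}$ when $\iota=3$. Otherwise it is a $\mathsf v$ or a $\bar{\mathsf u}$ according as $2(\#\bar{\mathsf u}-\#\mathsf v)\pm1$ is positive or negative, the plus sign being used in the first half of the block.
2. Is $\#\mathsf G+\#\mathsf Q-\#\mathsf Q_{c-1}-\#\mathsf Y=1$? If so, the letter is a $\mathsf Y$.
3. For each $k$ in turn: is the level $k$, with $\#\mathsf P-\#\mathsf X=1$ and $q_k-\sum_e y_eL_k^{\,e}<L_k^{\,i}$, where $i$ is the current index? This says that all $d_i$ crossed turns have been made, and the letter is $\mathsf X_k$.
4. For each $i$ in turn: is the next mark $\mathsf Q_i$, with $y_i\ge L_k-1$, where $k$ is the current level? If so, the letter is $\mathsf Q_i$.
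5. Is $\#\mathsf P-\#\mathsf X+\#\mathsf Y-\#\mathsf Q=1$? If so, the letter is a $\mathsf u$. If not, it is the next mark.

Any subscript still to be found is $i$, $k$ or $i+k$, and so is affine, except for that of $\mathsf F$. By (4.3), this letter is $\mathsf F_{k+1}$ if $q_k\ge K_k$ for some $k<c$, and is $\mathsf F_1$ otherwise. This constructs the $\varphi_x$.

For the $\psi_x$ we read $W$ backwards. The counts in a final segment are affine functions of the counts in the complementary initial segment. Interchange the names $\mathsf F$ and $\mathsf H$, $\mathsf P$ and $\mathsf Q$, $\mathsf X$ and $\mathsf Y$, $\mathsf u$ and $\bar{\mathsf v}$. The reverse of $B(k,q)$ then becomes $B(k,K_k-1-q)$, except that the first and last letters of each turn exchange subscripts.

The same questions therefore apply to the reversed word, with two alterations, in which $q_k$ keeps its original meaning. In question 3 we replace $q_k$ by $K_k-1-q_k$. The level of a newly entered block is, by (4.3), the least $k$ with $q_k>0$. ∎

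We next enlarge the word. Call the letters of $W$ *old*. Introduce *new* letters $\mathsf T_1,\mathsf T_2,\mathsf T_3$, and two new letters $x^-,x^+$ for each old $x$. Form $W^*$ by replacing the $e$-th letter $x$ of each block by

$$\mathsf T_1^{\,p}\ \mathsf T_2^{\,2p+5}\ \mathsf T_3^{\,p+2}\ x^-\,x\,x^+,\qquad p=4e-3.\tag{4.4}$$

A block of level $k$ now has length $\Lambda_k=8\ell_k^2+6\ell_k$. From here on, positions and counts refer to $W^*$.

**Lemma 4.3.** *For each $k$ there is a score system $Z^k$ with the following properties.*

(a) *Every new letter has score $H_k$ at every position.*

(b) *Every old letter other than $\mathsf H_k,\dots,\mathsf H_c$ has score $H_k$ wherever it occurs.*

(c) *The letter $\mathsf H_k$ has score $H_k+\frac12$ wherever it occurs.*

Proof: Put

$$\alpha_i=\#\mathsf u_i-\#\bar{\mathsf u}_i,\qquad \beta_j=\#\mathsf v_j-\#\bar{\mathsf v}_j,\qquad \mu=\#\mathsf F_k-\#\mathsf G_k,$$

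$$\omega=\sum_iL_k^{\,i}\,(\#\bar{\mathsf u}_i+\#\mathsf v_{i+k}).$$

The contribution of a whole block to $\omega$ depends only on its level. By (4.2) there is therefore an affine function $\omega_0$ of $H_k,\dots,H_c$ which, at the old letters of each block of level $k$, equals the value of $\omega$ at the start of that block. Consider the score system

$$z=\sum_iL_k^{\,i}\,\alpha_i\wedge\beta_{i+k}+(\omega-\omega_0)\wedge\mu+2\,q_k\wedge\#\mathsf G_k.$$

The letters $\mathsf u_i,\ \mathsf v_{i+k},\ \bar{\mathsf u}_i,\ \bar{\mathsf v}_{i+k}$ have, respectively, $L_k^{\,i}$ times the scores

$$\beta_{i+k},\qquad \mu-\alpha_i,\qquad \mu-\beta_{i+k},\qquad \alpha_i.$$

Each of these vanishes wherever its letter occurs. In a crossed turn of level $k$ we have $\mu=1$, and this is read off from (4.1). In any other turn we have $\mu=0$; moreover $\beta_{i+k}=0$ at $\mathsf u_i$ and $\bar{\mathsf u}_i$, and $\alpha_i=0$ at $\mathsf v_{i+k}$ and $\bar{\mathsf v}_{i+k}$. Here we use the fact that different levels pair the subscripts differently.

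Where $\mathsf F_k$ occurs, its score is $\omega_0-\omega=0$. The crossed turns of $B(k,q)$ add $2\sum d_iL_k^{\,i}=2q$ to $\omega$. So where $\mathsf G_k$ occurs, its score is $\omega-\omega_0-2q_k=0$. Where $\mathsf H_k$ occurs we have $\mu=0$, and its score is $2\#\mathsf G_k=2(H_k+1)$. All remaining letters, apart from $\mathsf H_{k+1},\dots,\mathsf H_c$, have score identically zero.

An occurrence of $\mathsf H_k$ has position $t=\sum_j\Lambda_jH_j+\Lambda_k-2$. By (4.2) this equals $TH_k+\theta$, where $T>0$ is a constant and $\theta$ is an affine function of $H_{k+1},\dots,H_c$. Regard $t$ as the sum of all the counts, and put

$$Z^k=(t-\theta)\wedge H_k+\tfrac12Tz.$$

The first term gives the score $H_k$ to every letter other than $\mathsf H_k,\dots,\mathsf H_c$. This proves (a) and (b). Where $\mathsf H_k$ occurs, its score is

$$H_k-TH_k+T(H_k+1)=H_k+T.$$

Subtracting the constant $T-\frac12$ from the score of this letter gives (c). ∎

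Set aside the letters $\mathsf H_k$, and divide the others into six *classes*. One class consists of $\mathsf T_2$. The other five are numbered $-2,-1,0,1,2$. They consist respectively of $\mathsf T_3$, the letters $x^-$, the remaining old letters, the letters $x^+$, and $\mathsf T_1$.

**Lemma 4.4.** *There is a score system, constant on each class, with the following property. At every position not occupied by an $\mathsf H_k$, the class of the letter standing there has a strictly larger score than the other five classes.*

Proof: Let $\xi,\eta$ be affine functions with initial values $2,0$. Let the increment of $(\xi,\eta)$ be $(-1,0)$ at $\mathsf T_2$, $(1,e)$ at a letter of class $e$, and $(1,4\ell_k)$ at $\mathsf H_k$. Adding constants to $\eta\wedge\xi$, we obtain the scores

$$\eta+\tfrac12\ \text{ for }\mathsf T_2,\qquad e\xi-\tfrac12e^2-\eta\ \text{ for class }e.$$

Among the numbered classes, the one with $e$ nearest to the integer $\xi$ is strictly best.

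Let $p'=p+4$ if $x$ is not an $\mathsf H_k$, and $p'=1$ if it is. The word (4.4) is traversed as follows.

| Run | $(\xi,\eta)$ at its start | Score of its class |
|---|---|---|
| $\mathsf T_1^{\,p}$ | $(2,\ 1-p)$ | $p+1$ |
| $\mathsf T_2^{\,2p+5}$ | $(p+2,\ p+1)$ | $p+\frac32$ |
| $\mathsf T_3^{\,p+2}$ | $(-p-3,\ p+1)$ | $p+3$ |
| $x^-$ | $(-1,\ -p-3)$ | $p+\frac72$ |
| $x$ | $(0,\ -p-4)$ | $p+4$, unless $x$ is an $\mathsf H_k$ |
| $x^+$ | $(1,\ -p')$ | $p'+\frac12$ |

The traversal ends at $(2,1-p')$, as required for the next word (4.4).

During the run of $\mathsf T_2$ we have $|\xi|\le p+2$ and $\eta=p+1$, so the numbered classes score at most $p+1$. In each other run the class used is the one nearest to $\xi$, and $\eta+\frac12$ stays below the score listed. ∎

**Theorem 4.1.** *Let $h\ge2$ and $m\ge78h$ be integers. For arbitrarily large $n$ there are an $m\times m$ skew-symmetric matrix and initial vectors $V(0)=-U(0)$, both depending on $n$, such that the first $n$ steps have no ties and*

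$$N(n)\ge n^{1-h^{-2h}}.$$

Proof: We first show that $W^*$ is produced by a game. Let $Z^{\rm first}$ be the system

$$\sum_{x\text{ old}}(\#x-\#x^+)\wedge(\#x^--\#x),$$

with $1$ subtracted from the score of each old letter. It gives the $\mathsf T$'s the score $0$, and gives $x^-,x,x^+$ the scores

$$\#x^+-\#x,\qquad \#x^--\#x^+-1,\qquad \#x-\#x^-.$$

Thus all scores are at most $0$, and the letter standing at a position has score $0$ there. An old letter has score $0$ only at its own occurrences and at the positions directly following them.

Let

$$Z^{\rm last}=\sum_{x\text{ old}}\big(\#x^-\wedge\varphi_x+\#x^+\wedge\psi_x\big).$$

The functions of Lemma 4.2 involve only old letters, so this system gives $x^-$ the score $\varphi_x$ and $x^+$ the score $\psi_x$.

We apply Lemma 4.1 to the following systems, in this order: $Z^{\rm first}$; then $Z^c,Z^{c-1},\dots,Z^1$; then the system of Lemma 4.4; then $Z^{\rm last}$. The system $Z^{\rm first}$ retains the correct letter and at most one old letter. By Lemma 4.3 there are three cases.

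- At an occurrence of $\mathsf H_k$, the retained letters are tied in $Z^c,\dots,Z^{k+1}$. Then $Z^k$ selects $\mathsf H_k$ alone.
- Directly after such an occurrence, the retained letters are again tied in $Z^c,\dots,Z^{k+1}$. The score of $\mathsf H_k$ in $Z^k$ is unchanged, while that of the new letters has risen by $1$. So $Z^k$ removes $\mathsf H_k$, and the retained new letters remain tied in all the $Z^j$.
- At any other position, the retained letters are tied in all the $Z^j$.

In the last two cases no $\mathsf H_k$ remains, and Lemma 4.4 selects the correct class. If this is the class of the $x^-$ or of the $x^+$, then $Z^{\rm last}$ selects the correct member by Lemma 4.2. In any other class only one letter remains.

Thus $W^*$ is produced without ties by a game with $3(13c-2)+3<78h$ strategies. We bring the size up to $m$ by adding zero rows and columns whose initial scores are so low that they are not chosen.

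It remains to count. Let $n$ be the length of $W^*$, and let $L\to\infty$ with $h$ fixed. There are $b_k=K_k\cdots K_c$ blocks of level $k$. For $k\ge2$ we have $L_k^2=K_{k-1}$, so that $b_kL_k^2=b_{k-1}\le b_1$. Hence

$$n=\sum_kb_k\Lambda_k=O(b_1L^2).$$

Each occurrence of an old letter is a run, so $N(n)\ge b_1\ell_1\ge b_1L$. Therefore $n/N(n)=O(L)$. Finally $n\ge K_c=L^{2h^{2h}}$, and so for large $L$

$$n/N(n)\le L^2\le n^{h^{-2h}}.\qquad∎$$

Taking $h=\lfloor m/78\rfloor$ gives the right-hand inequality in (1.1) for large $m$. The left-hand one follows from Theorem 3.1, since $(2m)!\le m^{2m}$ for $m\ge3$.

**5. A lower estimate for the error.** A row or column is *essential* if some optimal strategy gives it positive weight. Shapiro [9] suggested that the dimensions of the essential part might replace $r$ and $s$ in his upper estimate. Lemma 2.2 yields an estimate in the opposite direction in terms of these dimensions.

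We use the following result of [3]. If $v$ is the value, there are optimal strategies $x^*,y^*$ which are positive on all essential rows and columns, and which satisfy $(Ay^*)_i<v$ for every inessential row and $(x^*A)_j>v$ for every inessential column.

**Theorem 5.1.** *Suppose that $A$ has no saddle point, and no two equal entries in any row or column. Let it have $r_0$ essential rows and $s_0$ essential columns. There is $\gamma>0$, depending only on $A$, such that for any initial vectors the scheme (2.1), with its fixed order for ties, satisfies*

$$\Delta(n)\ge\gamma\,n^{1/(r_0+s_0-2)}$$

*for all sufficiently large $n$.*

Proof: Since there is no saddle point, $r_0+s_0\ge3$. Put $\Gamma(t)=x^*\cdot U(t)-y^*\cdot V(t)$. Then

$$\Delta(t)-\Gamma(t)=\sum_ix_i^*\big(\max U(t)-U_i(t)\big)+\sum_jy_j^*\big(V_j(t)-\min V(t)\big).\tag{5.1}$$

Call the $r_0+s_0$ differences with positive coefficients the *deficits*. The function $\Gamma$ is unchanged at a step where both choices are essential. At any other step it increases by at least a fixed positive amount.

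Fix $n$, and put $E=\Delta(n)-\Gamma(0)+1\ge1$. Implied constants will depend only on $A$. Let $b>0$ be the least absolute difference between two entries in the same row or column. Call a step $t<n$ *good* if both choices are essential and $\lfloor2\Delta(t+1)/b\rfloor=\lfloor2\Delta(t)/b\rfloor$. By (5.1) and the monotonicity of $\Delta$ and $\Gamma$, all deficits up to step $n$ are $O(E)$, and all but $O(E)$ of the steps are good.

Consider $2\Lambda$ consecutive good steps. At each of them one row deficit and one column deficit vanish, and the weighted sum (5.1) stays in a fixed interval of length $b/2$. The vectors of deficits are therefore covered by $O(E^{r_0+s_0-3})$ half-open cubes of side $b/4$. We claim that the first $\Lambda$ of these steps lie in different cubes.

Suppose that two of them, $t<t'$, lie in the same cube. Then

(∗) the essential components of $U(t')-U(t)$ differ from one another by less than $b/2$, and so do those of $V(t')-V(t)$.

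Let $(i,j)$ and $(i',j')$ be the pairs chosen at $t$ and $t'$. If $i\ne i'$, then (∗) gives $U_i(t)-U_{i'}(t)<b/2$. Hence

$$b/2>\Delta(t+1)-\Delta(t)\ge U_{i'}(t+1)-U_i(t+1)>a_{i'j}-a_{ij}-b/2.$$

By the definition of $b$, this forces $a_{i'j}<a_{ij}$. Applying the same argument at $t'$, and to the columns, we get

$$a_{i'j}\le a_{ij}\le a_{ij'}\le a_{i'j'}\le a_{i'j},$$

with a strict inequality somewhere unless $(i,j)=(i',j')$. So the two pairs agree, and (∗) holds again for $t+1$ and $t'+1$.

Continuing, we find that the choices at $t+w$ and $t'+w$ agree for $0\le w<t'-t$. By Lemma 2.2 the steps $t,\dots,t'$ lie in one run. Then $U(t')-U(t)$ and $V(t')-V(t)$ are positive integer multiples of a column and a row of $A$. This contradicts (∗), since $r_0\ge2$ or $s_0\ge2$, and the claim is proved.

Every interval of good steps thus has length $O(E^{r_0+s_0-3})$. It follows that $n=O(E^{r_0+s_0-2})$, which gives the theorem. ∎

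We close with a remark on fixed matrices. Suppose that $A$ has integer entries. In any $r$ successive changes of row, some row recurs. Between its two uses $\rho$ increases by an integer. This integer is positive, because one of the changes is to a row of larger index and so does not arise from a tie. The same holds for the columns, and hence

$$N(n)\le(r+s)\big(\Delta(n)-\Delta(0)+1\big).$$

A similar use of integrality appears in [1]. For a fixed rational matrix, Shapiro's estimate therefore gives $N(n)=O(n^{1-1/(r+s-2)})$, with a constant depending on the denominators. Theorem 4.1 shows that for large games this dependence cannot be removed. We do not know the best exponent for a fixed matrix with irrational entries. Nor do we know whether the exponent in Theorem 5.1 can always be raised to $\frac12$.

## Bibliography

[1] J. Abernethy, K. A. Lai and A. Wibisono, Fast convergence of fictitious play for diagonal payoff matrices, Proc. ACM-SIAM Symposium on Discrete Algorithms, 2021, 1387–1404.

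[2] J. Abernethy, J. Lazarsfeld and A. Wibisono, Arbitrarily slow polynomial convergence of fictitious play, arXiv:2610.08768, 2026.

[3] H. F. Bohnenblust, S. Karlin and L. S. Shapley, Solutions of discrete, two-person games, Contributions to the Theory of Games, Vol. I, Princeton, 1950, 51–72.

[4] G. W. Brown, Iterative solution of games by fictitious play, Activity Analysis of Production and Allocation, Wiley, 1951, 374–376.

[5] C. Daskalakis and Q. Pan, A counter-example to Karlin's strong conjecture for fictitious play, Proc. 55th IEEE Symposium on Foundations of Computer Science, 2014, 11–20.

[6] D. Fudenberg and D. K. Levine, Consistency and cautious fictitious play, J. Econom. Dynam. Control, 19, 1995, 1065–1089.

[7] D. Monderer, D. Samet and A. Sela, Belief affirming in learning processes, J. Econom. Theory, 73, 1997, 438–452.

[8] J. Robinson, An iterative method of solving a game, Annals of Math., 54, 1951, 296–301.

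[9] H. N. Shapiro, Iteration schemes for solving rectangular games, Report IMM-NYU 244, New York University, 1957. See also Note on a computation method in the theory of games, Comm. Pure Appl. Math., 11, 1958, 587–593.

[10] Y. Wang, Tie-breaking agnostic lower bound for fictitious play, arXiv:2507.09902, 2025.
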